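# Variational measurement-based quantum computation at unbounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational measurement-based quantum computation (MBQC) turns measurement byproducts into trainable randomness. Majumder *et al.* introduced two such channel models, with and without a final Pauli correction, and proved that the latter is more expressive than the unitary model for three qubits and one layer. We determine exactly which distributions the three models generate when the depth is unrestricted and all $N$ qubits are read out. On a ring with even $N\ge4$, the unitary model generates precisely the distributions that satisfy a polygon inequality. This set is not convex, yet independent byproducts without the final correction never leave it. With the final correction, a single random byproduct gives every distribution at sufficiently large depth. Already at depth $4N-1$ it gives a distribution at total variation distance $\sqrt2-1$ from the set that the other two models generate on that ring at any depth. The constant is optimal, and so is the linear order of the depth. We extend the classification to every connected interaction graph with $N\ge3$. A separation survives unbounded depth exactly when $N$ and all vertex degrees are even.

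## 1 Introduction

In measurement-based quantum computation [1], each measurement leaves a random Pauli byproduct, which is normally removed by feedforward. Majumder *et al.* [2] proposed to remove it only with a trainable probability and to use the resulting channel as a generative model. They compared three models on a ring of $N$ qubits with $D$ layers:

- the unitary model $U_c$, which corrects every byproduct;
- the channel model $\mathcal E_c$, which lets byproducts survive independently;
- the channel model $\tilde{\mathcal E}_c$, which also undoes the propagated Pauli operator at the output.

Their Theorem 1 separates $\mathcal E_c$ from $U_c$ at $(N,D)=(3,1)$, with a reported $L^1$ gap of $1/10$. Their explanation is that the unitary distributions form a non-convex set, which mixing can leave. They also found numerical evidence that $\tilde{\mathcal E}_c$ is more expressive than $\mathcal E_c$, and asked how the sets of distributions change with width and depth.

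The strongest extension of their theorem would be an advantage that no additional depth can make up for. In this work, we decide when such an advantage exists and how large it can be. The sets generated at unbounded depth are as follows.

| Geometry | $U_c$ | $\mathcal E_c$ | $\tilde{\mathcal E}_c$ |
|---|---|---|---|
| Ring, even $N\ge4$ | $\mathcal P$ | $\mathcal P$ | all distributions |
| Odd ring or open chain, $N\ge3$ | all distributions | all distributions | all distributions |

Here $\mathcal P$ consists of the distributions $q$ for which the numbers $\sqrt{q(x)q(\bar x)}$, one for each pair of complementary bit strings, are the side lengths of a closed polygon.

The first row contains an unexpected equality. The convex hull of $\mathcal P$ is the whole probability simplex, and $\mathcal E_c$ mixes up to $2^{ND}$ points of $\mathcal P$. Nevertheless, the mixture always lies in $\mathcal P$. The advantage proved in Ref. [2] therefore disappears at large depth on every ring, even where non-convexity persists. On even rings, the final correction restores it with one random bit.

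All comparisons concern this ansatz on a fixed graph, without hidden qubits or further processing of the output. They are not lower bounds against arbitrary quantum circuits.

Sec. 2 reviews earlier work. Sec. 3 defines the models and develops the two tools that we need. Sec. 4 gives the classification, the optimal separation and some consequences. We conclude in Sec. 5. The longer calculations are in the appendices.

## 2 Related works

Two papers continue the analysis of Ref. [2]. Majumder, Poulsen Nautrup and Briegel [3] observed that the three-qubit separation needs only one trainable correction probability. Majumder *et al.* [4] obtained a scalable separation by letting one random bit control Pauli operators on distant qubits. Their light-cone argument applies to general local circuits and forces unitary depth $\Omega(N)$ in one dimension, but gives no obstruction once the light cones overlap. Our separation is specific to the ansatz of Ref. [2], where it holds against every depth and against $\mathcal E_c$ as well as $U_c$.

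In other architectures, Wu *et al.* [5] increased expressivity with trainable random unitaries. Kurkin *et al.* [6] showed that IQP Born machines, which are not universal, become so with hidden qubits.

The circuit picture that we use is developed in Ref. [7]. On a ring, all its generators have odd Pauli weight. Bremner *et al.* [8] proved that such interactions, with local control, generate an orthogonal or symplectic algebra and are universal only after an encoding. The universality mentioned in Refs. [2, 3, 7] must therefore be understood in this encoded sense. Our Lemma 1 is an instance of their classification, which we reprove for completeness. The associated invariant is the form behind the $N$-tangle [9, 10]. Polygon conditions arise from orthogonality in the same way for unistochastic matrices [11].

These facts concern pure states and do not constrain mixtures. To treat $\mathcal E_c$, we apply the rank reduction behind the Toeplitz–Hausdorff theorem and the Barvinok–Pataki bound [12, 13] to each noise location separately. The conclusion resembles the theorem of Borcea, Brändén and Liggett [14] that the symmetric exclusion process preserves a non-convex class of distributions.

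## 3 Methods

### 3.1 Variational MBQC models

Let $\Gamma$ be a connected simple graph on $N\ge3$ vertices with edge set $E$. In Ref. [2], $\Gamma$ is a ring. Define

$$T=H^{\otimes N}\prod_{\{u,v\}\in E}CZ_{uv},\qquad G_i^k=T^kZ_iT^{-k}.$$

Thus $G_i^0=Z_i$, $G_i^1=X_i$ and $G_i^2=Z_i\prod_{v\sim i}X_v$. For angles $\theta_i^j$ and surviving byproducts $s_i^j\in\{0,1\}$, the computation implements

$$U_c(\theta,s)=\prod_{j=D,\dots,1}\Big(T\prod_{i=1}^N Z_i^{s_i^j}e^{\mathrm i\theta_i^jZ_i}\Big).$$

The input is $|+\rangle^{\otimes N}$, and all qubits are measured in the computational basis. The $s_i^j$ are independent, with $\Pr[s_i^j=1]=(1-p_i^j)/2$ for correction probabilities $p_i^j\in[0,1]$.

The unitary model has $s=0$. The model $\mathcal E_c$ averages over $s$. The model $\tilde{\mathcal E}_c$ does the same, but applies the Pauli operator $G_i^{D-j+1}$ before readout for each $(i,j)$ with $s_i^j=1$. We denote the three sets of output distributions by $\mathcal Q_U^D$, $\mathcal Q_{\mathcal E}^D$ and $\mathcal Q_{\tilde{\mathcal E}}^D$. They lie in the simplex $\Delta$ of distributions on $\{0,1\}^N$. Distances are in total variation, which is half the $L^1$ distance.

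Moving all factors $T$ to the right gives

$$U_c(\theta,0)=\Big(\prod_{j=D,\dots,1}\prod_i e^{\mathrm i\theta_i^jG_i^{D-j+1}}\Big)T^D.\tag{1}$$

Since $T$ is a Clifford operator, $T^L\propto\mathbb I$ for some $L\ge2$. A *block* of $L$ layers then implements arbitrary rotations about the $G_i^k$, in the temporal order $k=L,L-1,\dots,1$. We ignore global phases of circuits.

### 3.2 Null vectors and the polygon inequality

We call $\Gamma$ *even* if $N$ and all vertex degrees are even. Examples are even rings and periodic square lattices with an even number of sites.

Let $\Omega=Y^{\otimes N}$, let $\bar x$ be the bitwise complement of $x$, and let $|x|$ be its Hamming weight. Consider the bilinear form

$$\omega(\phi,\psi)=\phi^{\mathsf T}\Omega\psi=\mathrm i^N\sum_x(-1)^{|x|}\phi(\bar x)\psi(x).\tag{2}$$

It is symmetric for even $N$. A vector $\psi$ is *null* if $\omega(\psi,\psi)=0$. The input $|+\rangle^{\otimes N}$ is null.

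Every $2\times2$ matrix $A$ satisfies $A^{\mathsf T}YA=(\det A)Y$. Hence every single-qubit operator, unitary or not, maps null vectors to null vectors. The layer of $CZ$ gates multiplies $\psi(x)\psi(\bar x)$ by $-1$ raised to the power

$$\sum_{\{u,v\}\in E}(x_ux_v+\bar x_u\bar x_v)\equiv|E|+\sum_u\deg(u)\,x_u\pmod 2 .$$

On an even graph this does not depend on $x$, so $T$ also preserves null vectors.

For even $N$, let $\mathcal P\subset\Delta$ be defined by

$$2\sqrt{q(y)q(\bar y)}\le\sum_{x\ne y,\bar y}\sqrt{q(x)q(\bar x)}\qquad\text{for all }y.\tag{3}$$

Give each pair $\{x,\bar x\}$ the *side length* $\sqrt{q(x)q(\bar x)}$. Eq. (3) says that no side is longer than all the others together. This is exactly the condition for complex numbers with these moduli to be able to sum to zero. By Eq. (2), $\mathcal P$ is therefore the set of Born distributions of null unit vectors.

Let $\mathcal G=SU(2^N)$ if some vertex has odd degree. Otherwise, let $\mathcal G$ be the identity component of $\{g\in U(2^N):g^{\mathsf T}\Omega g=\Omega\}$. The next two lemmas are proved in Appendix A.

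**Lemma 1.** *There is a depth $D_1=D_1(\Gamma)$ with $T^{D_1}\propto\mathbb I$ at which the unitary model implements every element of $\mathcal G$.*

**Lemma 2.** *If $\Gamma$ is not even, $\mathcal G$ is transitive on unit vectors. If $\Gamma$ is even, some $g\in\mathcal G$ maps $(\phi_0,\phi_1)$ to $(\psi_0,\psi_1)$ whenever*

$$\langle\phi_a|\phi_b\rangle=\langle\psi_a|\psi_b\rangle\quad\text{and}\quad\omega(\phi_a,\phi_b)=\omega(\psi_a,\psi_b)\qquad(a,b\in\{0,1\}).$$

*In particular, $\mathcal G$ is then transitive on null unit vectors.*

### 3.3 Replacing noise by single Kraus operators

A byproduct acts as a dephasing channel, with Kraus operators proportional to $\mathbb I$ and $Z_i$. Every complex linear combination of these operators preserves null vectors. The following lemma turns this observation into a constraint on mixed states.

**Lemma 3.** *Let $\mathcal V\subseteq\mathbb C^d$. Let $\Phi_1,\dots,\Phi_m$ be completely positive maps such that, for each $t$, every linear combination of the Kraus operators of $\Phi_t$ maps $\mathcal V$ into itself. Let*

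$$\rho=\Phi_m\circ\dots\circ\Phi_1(|\phi_0\rangle\langle\phi_0|),\qquad\phi_0\in\mathcal V .$$

*For any three Hermitian operators $M_1,M_2,M_3$ there is a vector $\phi\in\mathcal V$, not necessarily normalized, with $\langle\phi|M_k|\phi\rangle=\operatorname{Tr}(\rho M_k)$ for $k=1,2,3$.*

*Proof.* Suppose that some $\Phi_t$ has at least two Kraus operators, and choose two of them, $A_0$ and $A_1$. For a Hermitian $2\times2$ matrix $\sigma$, replace their contribution to $\Phi_t$ by

$$\tau\mapsto\sum_{a,b\in\{0,1\}}\sigma_{ab}\,A_a\tau A_b^\dagger ,$$

and leave everything else fixed. The original map has $\sigma=\mathbb I$.

The three final expectation values are real affine functions of $\sigma$, which ranges over a real space of dimension four. They are therefore constant along some nonzero Hermitian direction $S$. Let $\mu$ be an eigenvalue of $S$ of largest modulus. Then $\sigma=\mathbb I-S/\mu$ is positive semidefinite and singular, so $\sigma=\xi\xi^\dagger$ for some $\xi\in\mathbb C^2$.

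This choice replaces $A_0$ and $A_1$ by the single Kraus operator $\xi_0A_0+\xi_1A_1$. It preserves both the three expectation values and the hypothesis on $\Phi_t$. After finitely many steps, each map has one Kraus operator $B_t$. Take $\phi=B_m\cdots B_1\phi_0$. $\square$

The vector $\phi$ depends on the observables and need not reproduce the whole output distribution. However, any violation of Eq. (3) can be detected with three observables, as we now show.

## 4 Results

### 4.1 Comparison between models $U_c$ and $\mathcal E_c$

**Theorem 1.** *Let $\Gamma$ be connected with $N\ge3$. For all $D\ge D_1$,*

$$\mathcal Q_U^D=\mathcal Q_{\mathcal E}^D=\begin{cases}\mathcal P&\text{if $\Gamma$ is even},\\ \Delta&\text{otherwise.}\end{cases}$$

*If $\Gamma$ is even, then $\mathcal Q_{\mathcal E}^D\subseteq\mathcal P$ for every $D$. This inclusion still holds if arbitrary single-qubit channels are inserted between the layers.*

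*Proof.* Set the angles in the first $D-D_1$ layers to zero. By Lemmas 1 and 2, the remaining layers prepare any unit vector if $\Gamma$ is not even, and any null unit vector if $\Gamma$ is even. Since $\mathcal Q_U^D\subseteq\mathcal Q_{\mathcal E}^D$, only the inclusion in $\mathcal P$ remains to be shown.

Let $\Gamma$ be even and let $q$ be the output distribution. The circuit is a composition of copies of $T$ and single-qubit channels, so Lemma 3 applies with $\mathcal V$ the set of null vectors. Fix $y$ and $\varepsilon>0$, and put

$$t_x=\sqrt{\frac{q(\bar x)+\varepsilon}{q(x)+\varepsilon}},\qquad M_1=|y\rangle\langle y|,\quad M_2=|\bar y\rangle\langle\bar y|,\quad M_3=\sum_{x\ne y,\bar y}t_x|x\rangle\langle x|.$$

The null vector $\phi$ provided by Lemma 3 satisfies

$$2\sqrt{q(y)q(\bar y)}=2|\phi(y)\phi(\bar y)|\le\sum_{x\ne y,\bar y}|\phi(x)\phi(\bar x)|\le\sum_{x\ne y,\bar y}t_x|\phi(x)|^2=\sum_{x\ne y,\bar y}t_x\,q(x).$$

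The first inequality follows from $\omega(\phi,\phi)=0$. The second is the arithmetic–geometric mean inequality on each pair, using $t_xt_{\bar x}=1$. As $\varepsilon\to0$, the term $t_xq(x)$ tends to $\sqrt{q(x)q(\bar x)}$, also when $q(x)=0$. This gives Eq. (3). $\square$

Thus independent byproducts add nothing to the unitary model at large depth. Neither do single-qubit depolarization, amplitude damping or resets.

### 4.2 Comparison between models $\tilde{\mathcal E}_c$ and $\mathcal E_c$

In $\tilde{\mathcal E}_c$, each random bit acts twice: once inside the circuit and once at the output. The channel no longer factors as Lemma 3 requires, and the constraint disappears entirely.

**Theorem 2.** *Let $\Gamma$ be even and $D\ge2D_1$. Then $\mathcal Q_{\tilde{\mathcal E}}^D=\Delta$. This holds even if $p_i^j=1$ everywhere except at the single site $(i,j)=(1,D-D_1)$.*

*Proof.* Without the byproduct, the first $D-D_1$ layers can prepare any null unit vector $\chi$. The byproduct is followed by one factor $T$ within these layers, so it changes $\chi$ to $X_1\chi$. The last $D_1$ layers implement any $g\in\mathcal G$, and the final correction is $G_1^{D_1+1}=X_1$. The two branches are therefore

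$$g\chi\qquad\text{and}\qquad X_1\,g\,X_1\chi .$$

Given $q\in\Delta$, let $c$ be a most likely value of the first bit. Write $q=(1-\lambda)q_0+\lambda q_1$ with $\lambda\le1/2$, where $q_0$ is supported on $x_1=c$ and $q_1$ on $x_1\ne c$. Set

$$\psi_a=\sum_x\sqrt{q_a(x)}\,|x\rangle,\qquad a\in\{0,1\}.\tag{4}$$

Choose $\alpha$ with $\sin2\alpha=\langle\psi_0|X_1|\psi_1\rangle\in[0,1]$, and let

$$\chi=(\cos\alpha\,|0\rangle+\sin\alpha\,|1\rangle)\otimes|0^{N-1}\rangle .$$

The pairs $(\chi,X_1\chi)$ and $(\psi_0,X_1\psi_1)$ have the same inner products. The first pair is supported on $x_2=0$ and the second on $x_1=c$, so $\omega$ vanishes on the span of each. Lemma 2 gives a $g$ that maps the first pair to the second. The branches are then $\psi_0$ and $\psi_1$, and the correction probability $1-2\lambda$ yields $q$. $\square$

Both $\mathcal P$ and $\Delta$ have dimension $2^N-1$, so counting parameters shows that $D_1$ is at least exponential in $N$. The largest possible separation appears much earlier.

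### 4.3 The optimal separation

Let $q^*$ assign probability $1/2$ to each of $0^N$ and $1^N$.

**Theorem 3.** *Let $\Gamma$ be a ring with even $N\ge4$.*

*(a) The model $\tilde{\mathcal E}_c$ generates $q^*$ at depth $4N-1$, with angles in $\{0,\pm\pi/4\}$ and a single uncorrected measurement.*

*(b) The distance from $q^*$ to $\mathcal P$ is $\sqrt2-1$. No distribution is farther from $\mathcal P$.*

*(c) For every $D$, each distribution in $\mathcal Q_{\tilde{\mathcal E}}^D$ is within distance $2^{2D-N}$ of $\mathcal P$.*

*Proof.* The details are in Appendix B. For (a), Clifford rotations spread one byproduct so that it flips $N-1$ output bits, and the final correction flips the remaining bit. Part (b) is an optimization over Eq. (3). For (c), we contract the circuit along the ring to bound every output probability. $\square$

By Theorem 1, the distance in (b) holds against $U_c$ and $\mathcal E_c$ at all depths simultaneously. It corresponds to an $L^1$ gap of $2\sqrt2-2\approx0.83$. By (c), any constant gap of this kind requires $D\ge N/2-O(1)$.

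The separation is also visible to the training loss of Ref. [2], the squared maximum mean discrepancy. When samples are read as vectors in $\{0,1\}^N$, the kernel used there is $\frac12(e^{-h}+e^{-h/8})$ at Hamming distance $h$. Appendix C proves the following.

**Corollary 1.** *On a ring with even $N\ge4$, with this kernel and target $q^*$, the models $U_c$ and $\mathcal E_c$ have loss greater than $10^{-3}$ for all depths and parameters. The minimum loss of $\tilde{\mathcal E}_c$ at depth $4N-1$ is zero.*

### 4.4 Shared byproducts and other ansätze

Following Ref. [4], one can add shared byproducts $Z_{\mathcal M}=\prod_{i\in\mathcal M}Z_i$, where $\mathcal M\neq\emptyset$ and each string is controlled by its own independent bit. On even graphs, their power depends only on the parity of $|\mathcal M|$.

**Corollary 2.** *Let $\Gamma$ be even, and apply no final correction. With any number of shared byproducts of odd weight, the output lies in $\mathcal P$. With one shared byproduct of even weight, every distribution is generated at any depth $D\ge2D_1$.*

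*Proof.* For odd weight, $(\alpha+\beta Z_{\mathcal M})^{\mathsf T}\Omega(\alpha+\beta Z_{\mathcal M})=(\alpha^2-\beta^2)\Omega$. The proof of Theorem 1 then applies unchanged.

For even weight, insert the string just before the last $D_1$ layers, so that the branches are $g\chi$ and $gZ_{\mathcal M}\chi$. The vectors in Eq. (4) are orthonormal and null, and $\gamma=\omega(\psi_0,\psi_1)$ has modulus at most one.

Complementary strings have the same $Z_{\mathcal M}$ eigenvalue. We can thus choose unit eigenvectors $u_\pm$ with eigenvalues $\pm1$, each supported on one complementary pair, such that $\omega(u_\pm,u_\pm)=\pm\gamma$. For $\chi=(u_++u_-)/\sqrt2$, the vectors $\chi$ and $Z_{\mathcal M}\chi$ are orthonormal and null, and $\omega(\chi,Z_{\mathcal M}\chi)=\gamma$. Lemma 2 maps them to $\psi_0$ and $\psi_1$. Applying the string with probability $\lambda$ gives $q$. $\square$

Lemma 3 also limits independent byproducts in ansätze with a different symmetry.

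**Corollary 3.** *Consider a circuit of number-conserving free-fermion gates and independent $Z$ byproducts, with a computational basis input and no final correction. Its output distribution satisfies $\sum_xq(x)\prod_iz_i^{x_i}\ne0$ whenever all $\operatorname{Im}z_i>0$.*

*Proof.* Let $\mathcal V$ be the closed cone of multiples of Slater determinants with the given particle number. The gates preserve $\mathcal V$. For $\alpha+\beta\ne0$, the operator $\alpha+\beta Z_i$ rescales one row of the orbital matrix, up to a scalar. By continuity, it preserves $\mathcal V$ for all $\alpha,\beta$.

Apply Lemma 3 to the identity and to the real and imaginary parts of $\sum_x\prod_iz_i^{x_i}|x\rangle\langle x|$. By the Cauchy–Binet formula, the polynomial at $z$ equals $\det(W^\dagger\operatorname{diag}(z)W)$ for some isometry $W$. This matrix has positive definite imaginary part and is therefore invertible. $\square$

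Distributions with this property are called strongly Rayleigh, and their bits are negatively associated [14]. In such an ansatz, independent byproducts cannot create a positive correlation between two output bits at any depth.

## 5 Conclusion and outlook

We have determined the distributions generated by the three variational MBQC models at unbounded depth, on every connected graph with at least three vertices. Without the final correction, the advantage of independent byproducts is always a finite-depth effect. With it, one byproduct gives a permanent advantage exactly on even graphs. On even rings, this advantage reaches its largest possible value, $\sqrt2-1$, at linear depth.

For the design of models, this identifies an obstruction and several ways to remove it. A periodic ansatz of even width cannot fit some simple bimodal targets. Opening the boundary, keeping the final correction, or sharing one byproduct between two qubits each restores all distributions at large depth.

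We have not estimated $D_1$ from above, and our results concern expressivity rather than the success of training. In particular, they do not explain the numerical comparison of the two channel models in Ref. [2], which used $N=5$. The first depth at which the optimal gap occurs lies between $N/2$ and $4N-1$, and its exact value remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Call a Pauli string $P$ *available* if a fixed number of blocks implements $e^{\mathrm i\theta P}$ for every $\theta$. By Eq. (1), $Z_i$, $X_i$ and $Z_i\prod_{v\sim i}X_v$ are available. If $P$ and $Q$ are available and anticommute, then so is

$$e^{\mathrm i\pi P/4}\,Q\,e^{-\mathrm i\pi P/4}=\mathrm iPQ.\tag{5}$$

All single-qubit Paulis are thus available, and availability depends only on the support of a string. We call the supports of available strings *available sets*. Every closed vertex neighborhood is one.

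If $S$ and $S'$ are available and $A\subseteq S\cap S'$ has odd size, then

$$(S\,\triangle\,S')\cup A\quad\text{is available}.\tag{6}$$

Indeed, choose strings whose letters differ on $A$ and agree on the rest of $S\cap S'$, and use Eq. (5). Taking $S=S'$ shows that odd subsets of available sets are available.

Every edge $\{u,v\}$ has an endpoint of degree at least two, so it lies in an available triple $t=\{u,v,w\}$. Let $S$ be available with $u\in S$ and $v\notin S$.

- If $w\in S$, Eq. (6) with $S'=t$ and $A=\{w\}$ replaces $u$ by $v$.
- If $w\notin S$, Eq. (6) first gives $S\cup t$. A second application, with $S'=t$ and $A=\{v\}$, gives $S$ with $u$ replaced by $v$.

Since $\Gamma$ is connected, availability depends only on $|S|$. An available set of size $m\le N-2$ and a triple meeting it in one point give size $m+2$. Hence all odd sizes are available.

If some degree is odd, there is an available set $S$ of even size. Take $S'$ to be $S$ without one point, and $A$ a single point of $S'$. This gives size two, and hence all positive even sizes.

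A string of weight $k$ satisfies $P^{\mathsf T}\Omega=(-1)^k\Omega P$. The operators $\mathrm iP$ of odd weight therefore span the Lie algebra of the unitaries that preserve $\Omega$. In both cases, we have found an available basis of the Lie algebra of $\mathcal G$.

By the inverse function theorem, the products $\prod_Pe^{\mathrm i\theta_PP}$ over this basis contain a neighborhood of the identity in $\mathcal G$. A fixed power of this neighborhood covers $\mathcal G$, because $\mathcal G$ is compact and connected. A fixed number of blocks thus suffices. $\square$

*Proof of Lemma 2.* Suppose that $\Gamma$ is not even. Either $\mathcal G=SU(2^N)$, or $N$ is odd, $\Omega$ is antisymmetric and $\mathcal G$ is the compact symplectic group. Both groups are transitive on the unit sphere.

If $\Gamma$ is even, $\Omega$ is real and symmetric with eigenvalues $\pm1$. Hence $\Omega=W^{\mathsf T}W$ for a unitary $W$. In the coordinates $W\psi$, the form $\omega$ is the standard bilinear form and $\mathcal G=SO(2^N)$.

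In these coordinates, the real and imaginary parts of a pair of vectors are four real vectors. Their Gram matrix is determined by the Hermitian and bilinear products of the pair. The two quadruples in the lemma thus have equal Gram matrices and are related by an orthogonal map. Since $2^N>4$, this map can be chosen with determinant one. $\square$

## Appendix B: Proof of Theorem 3

**Part (a).** Indices are taken modulo $N$. Let $h_l=Z_lX_{l+1}$. Conjugation by $T$ sends $h_l$ to $h_{l+1}$ and $X_l$ to $X_{l-1}h_l$ [7]. By induction,

$$G_i^{k+1}=T^kX_iT^{-k}=X_{i-k}\,h_{i-k+1}h_{i-k+3}\cdots h_{i+k-1}.\tag{7}$$

For $k=N$, the factors $h_l$ commute and each occurs twice. So $T^N$ commutes with every $X_i$, and hence with every $Z_i=T^{-1}X_iT$. Thus $T^N\propto\mathbb I$, and we can use blocks of length $N$. Also, $T^{N-1}|+\rangle^{\otimes N}\propto|0^N\rangle$.

By Eq. (7), two of the generators are

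$$P=G_{N/2+1}^{N/2}=X_2Z_3X_4\cdots Z_{N-1}X_N,\qquad Q=G_N^2=X_{N-1}Z_NX_1 .$$

They commute with each other, and both anticommute with $Y_N$. Define $V=V_3V_2V_1$ by

$$V_1=e^{\mathrm i\pi Z_N/4},\qquad V_2=e^{\mathrm i\pi Q/4}e^{\mathrm i\pi P/4},\qquad V_3=\prod_{l=3,5,\dots,N-3}e^{\mathrm i\pi X_l/4},$$

where $V_3=\mathbb I$ for $N=4$. By Eq. (5), and up to signs, conjugation by $V_1$ sends $X_N$ to $Y_N$. Then $V_2$ sends $Y_N$ to

$$QPY_N\propto X_1X_2\,(Z_3X_4)\cdots(Z_{N-3}X_{N-2})\,Y_{N-1}.$$

Finally, $V_3$ turns each remaining $Z$ into a $Y$. So $VX_NV^\dagger$ is a Pauli string that flips exactly the first $N-1$ bits.

The circuit has four stages.

1. The first $N-1$ layers prepare $V_3^\dagger|0^N\rangle$, by Eq. (1).
2. One block applies $V_2^\dagger$.
3. One block applies $V_1^\dagger$. In its last layer, qubit $N$ has correction probability zero. With probability $1/2$, this applies $X_N$ at the end of the block.
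4. One block applies $V$. This is possible because its rotations occur in the order $k=N,N/2,2,1$.

All other correction probabilities equal one. The depth is $4N-1$, and the final correction is $G_N^{N+1}=X_N$. The two equally likely branches are

$$VV^\dagger|0^N\rangle=|0^N\rangle\qquad\text{and}\qquad X_N\,VX_NV^\dagger|0^N\rangle\propto|1^N\rangle .$$

**Part (b).** Let $q\in\mathcal P$, $a=q(0^N)$ and $b=q(1^N)$. Eq. (3) and the arithmetic–geometric mean inequality give

$$2\sqrt{ab}\le1-a-b,\tag{8}$$

that is, $\sqrt a+\sqrt b\le1$. Put $u=\min(\sqrt a,2^{-1/2})$ and $v=\min(\sqrt b,2^{-1/2})$. The distance from $q$ to $q^*$ is $1-u^2-v^2$. On the region $0\le u,v\le2^{-1/2}$, $u+v\le1$, the convex function $u^2+v^2$ is largest at a vertex. Its maximum is $\frac12+(1-2^{-1/2})^2=2-\sqrt2$. So the distance is at least $\sqrt2-1$.

Conversely, let $q\notin\mathcal P$ violate Eq. (3) at $y$, and now write $a=q(y)\ge b=q(\bar y)$. Choose another pair $\{z,\bar z\}$. Form $q_\delta$ by removing mass $\delta$ from $\bar y$ and adding $\delta/2$ to each of $z$ and $\bar z$.

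The side length $\sqrt{a(b-\delta)}$ exceeds the sum of the others at $\delta=0$ and vanishes at $\delta=b$. At some $\delta\in(0,b]$ it equals that sum, and then $q_\delta\in\mathcal P$. The side of $\{z,\bar z\}$ has length at least $\delta/2$, so $\delta^2\le4a(b-\delta)$. This gives

$$\delta\le2\sqrt{a(a+b)}-2a .$$

For $a\le1/2$, use $b\le a$ to get $\delta\le2a(\sqrt2-1)\le\sqrt2-1$. For $a\ge1/2$, use $a+b\le1$ to get $\delta\le2\sqrt a-2a\le\sqrt2-1$. Since the distance from $q$ to $q_\delta$ is $\delta\le b$, we have shown that

$$\operatorname{dist}(q,\mathcal P)\le\min\Big\{\sqrt2-1,\ \max_xq(x)\Big\}.\tag{9}$$

**Part (c).** We use the space–time duality known from the kicked Ising chain [15]. Insert a computational basis $z^j$ before each layer and put $z^{D+1}=x$. Then

$$\langle x|U_c(\theta,0)|+\rangle^{\otimes N}=2^{-N(D+1)/2}\sum_{z^1,\dots,z^D}\ \prod_{i,j}e^{\mathrm i\theta_i^j(-1)^{z_i^j}}(-1)^{z_i^jz_i^{j+1}+z_i^jz_{i+1}^j}.$$

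Group the variables by wire, $w_i=(z_i^1,\dots,z_i^D)$. The factors that involve only $w_i$ form a diagonal unitary $\Lambda_i$ on $D$ qubits. Those that couple $w_i$ to $w_{i+1}$ equal $2^{D/2}\langle w_i|H^{\otimes D}|w_{i+1}\rangle$. The amplitude is therefore

$$2^{-N/2}\operatorname{Tr}\prod_{i=1}^N\big(\Lambda_iH^{\otimes D}\big),$$

which has modulus at most $2^{D-N/2}$.

A byproduct shifts an angle by $\pi/2$, and the final correction permutes the outcomes. Every branch, and hence every mixture of branches, thus satisfies $q(x)\le2^{2D-N}$. Eq. (9) completes the proof. $\square$

## Appendix C: Proof of Corollary 1

The statement about $\tilde{\mathcal E}_c$ is Theorem 3(a). For the other two models, the output $q$ lies in $\mathcal P$.

Write $K(x,y)=\kappa(|x\oplus y|)$ with $\kappa(h)=\frac12(e^{-h}+e^{-h/8})$. The functions $f_\pm=K(0^N,\cdot)\pm K(1^N,\cdot)$ have norm at most $2$ in the reproducing kernel Hilbert space. By the Cauchy–Schwarz inequality, the loss $\mathcal L$ satisfies

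$$|\mathbb E_qf_\pm-\mathbb E_{q^*}f_\pm|\le2\sqrt{\mathcal L}.$$

Let $\eta=1-\kappa(1)-\kappa(N-1)+\kappa(N)$. This increases with $N$ and exceeds $0.3$ at $N=4$. Put $a=q(0^N)$, $b=q(1^N)$ and $r=1-a-b$.

Suppose first that $r\ge1/4$. Convexity of $\kappa$ gives $f_+(x)\le f_+(0^N)-\eta$ for $x\ne0^N,1^N$. Hence $\mathbb E_{q^*}f_+-\mathbb E_qf_+\ge\eta/4$.

Suppose now that $r<1/4$. Eq. (8) gives $(a-b)^2\ge1-2r$, so $|a-b|-r>1/4$. The function $f_-$ takes its extreme values $\pm(1-\kappa(N))$ at $0^N$ and $1^N$, and $\mathbb E_{q^*}f_-=0$. Hence

$$|\mathbb E_qf_--\mathbb E_{q^*}f_-|\ge(|a-b|-r)(1-\kappa(N))\ge\eta/4 .$$

In both cases, $\mathcal L\ge\eta^2/64>10^{-3}$. $\square$
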